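# Limits of Smooth Amplitude Flow for Arbitrary Real Measurement Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth amplitude flow (SAF) recovers a signal from $m$ magnitudes by minimizing an amplitude loss smoothed with order $k$ and width $\gamma$. We study what it can achieve for all signals in $\mathbb R^n$, $n\ge2$, when the real measurement vectors may be chosen freely.

First, smoothing cannot be dropped. For every spanning family of vectors, however large, almost every point is a spurious local minimizer of the unsmoothed loss for some signal. Second, for $2\le k\le4$ and small $\gamma$, order $n/\gamma$ measurements are necessary and sufficient to exclude approximate spurious minimizers at a small fixed tolerance. For exact minimizers we obtain the order $1/\gamma$ in each fixed dimension. Third, apart from one boundary case, we determine when SAF converges locally with one relative radius for all signals. For the recommended parameters $k=4$, $\gamma=1$ and large $n$, this is impossible with $2.9n$ measurements, although $2n-1$ suffice for uniqueness. It holds with high probability for $8n$ Gaussian measurements, whereas the unsmoothed loss needs more than $9n$.

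## 1 Introduction

Many instruments record the size of a linear measurement but lose its sign or phase. In the real case, the resulting phase retrieval problem is to find $x\in\mathbb R^n$, up to sign, from
$$b_i=|a_i'x|,\qquad i=1,\dots,m. \tag{1}$$
All signals can be determined only if $m\ge2n-1$, and generic vectors $a_i$ attain this information-theoretic limit [1].

Amplitude flow (AF) applies gradient descent to $\frac12\sum_i(|a_i'z|-b_i)^2$ [2]. Luo and Wang [3] smooth this loss at a scale proportional to $b_i$. Up to a constant factor, their SAF loss is
$$\ell_x(z)=\frac12\sum_{i=1}^m\Big(\big(|a_i'z|^k+\gamma^kb_i^k\big)^{1/k}-(1+\gamma^k)^{1/k}b_i\Big)^2, \tag{2}$$
where $k\ge2$ and $\gamma\ge0$. The case $\gamma=0$ is AF.

They support the smoothing with two observations. For five equally spaced lines in the plane and one signal, AF has spurious minima and SAF has none. In simulations with random signals, SAF succeeds even below the information-theoretic limit. This raises three questions. Could better measurement vectors make smoothing unnecessary? If not, how little smoothing is enough? And can SAF handle every signal when $m$ is close to $2n-1$?

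### 1.1 Prior art

The convergence analysis in [3] treats $k=4$, $\gamma=1$, a fixed signal and $m\ge Cn$ Gaussian vectors. A similar loss with $k=2$ is analyzed in [4]. Cai, Huang, Li and Wang [5, 6] show that other smoothed amplitude losses have no spurious minima under $Cn$ Gaussian measurements. Their constant $C$ depends on the smoothing in an unspecified way. They also remark in [5] that AF has extra local minima however many measurements are taken.

McRae [7] proves landscape guarantees for the unsmoothed loss after overparametrization, and leaves open whether overparametrization is needed. Wang, Díaz and Jiang [8] find spurious minima of a different nonsmooth loss, with probability bounded below, for Gaussian vectors in fixed dimension $n\ge4$. We know of no earlier result that forces spurious minima of (2) for every choice of vectors above the uniqueness limit.

Several of our tools have close precedents. The erasure constant in our local criterion is the square of a stability parameter of Balan and Wang [9]. Our bound on it uses a random test direction, as Fickus and Mixon do for erasure-robust frames [10, Theorem 11]. Lemma 3 is a second-order variant of the extremal argument in Bang's plank lemma [11]. Local convergence is deduced from the usual regularity condition [12].

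### 1.2 This work

All our lower bounds hold for arbitrary real measurement vectors spanning $\mathbb R^n$, $n\ge 2$.

- **Smoothing is always needed.** AF has a spurious local minimizer for some signal. So does SAF when $\gamma m$ is small in terms of $n$ and $k$ (Theorem 1). The proof fixes the minimizer and finds the signal by a parity argument.
- **The price of smoothing less is $n/\gamma$.** If $m\le cn/\gamma$, some signal has an approximate spurious minimizer, and in high dimension most signals do. For $2\le k\le4$ and small $\gamma$, a construction based on the planar example of [3] matches this bound (Theorem 2).
- **The information-theoretic limit is out of reach.** An erasure constant decides whether local convergence holds uniformly over signals, except at one boundary value (Theorem 3). For fixed $k,\gamma$, such convergence requires $m\ge(\delta_*-o(1))n$ with an explicit $\delta_*>2$ (Theorem 4).

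The simulations of [3] draw the signal independently of the vectors, so they are consistent with these results.

Section 2 gives the definitions and the construction. Section 3 states the theorems and derives them from lemmas proved in the appendices. Section 4 evaluates the constants.

A prime on a vector or matrix denotes the transpose, and $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{dist}(z,x)=\min\{\|z-x\|,\|z+x\|\}$. The letter $\xi$ denotes a standard normal variable, and $\operatorname{sgn}0=0$.

## 2 Smooth amplitude flow on an arbitrary frame

### 2.1 The loss function and its traps

A *frame* is a family of nonzero vectors $a_1,\dots,a_m$ spanning $\mathbb R^n$, where $n\ge2$. Signals are nonzero. A linear change of variables in $x$ and $z$ preserves local minimizers, so unless stated otherwise we normalize
$$\sum_i a_ia_i'=I. \tag{3}$$
Then $\sum_i\|a_i\|^2=n$ and $\|\sum_ir_ia_i\|^2\le\sum_ir_i^2$ for all real $r_i$.

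Put
$$g(t)=(|t|^k+\gamma^k)^{1/k},\qquad \varphi(t)=\tfrac12\big(g(t)-g(1)\big)^2,\qquad f(u,b)=b\,\varphi'(u/b),$$
with $f(u,0)=u$. With $t_i=a_i'z/b_i$, we have
$$\ell_x(z)=\sum_ib_i^2\varphi(t_i),\quad \nabla\ell_x(z)=\sum_if(a_i'z,b_i)a_i,\quad \nabla^2\ell_x(z)=\sum_i\varphi''(t_i)a_ia_i'.$$
If $b_i=0$, the $i$th loss term is $(a_i'z)^2/2$, and we read $|t_i|=\infty$ and $\varphi''(t_i)=1$. For $\gamma>0$ the loss is $C^2$ in $z$. For $\gamma=0$ we use $f(u,b)=u-b\operatorname{sgn}u$.

A local minimizer is *spurious* if it differs from $\pm x$. When (1) determines $\pm x$, a spurious minimizer has positive loss.

For $\gamma>0$, a point $z\ne\pm x$ is a *$\theta$-trap* if
$$\nabla^2\ell_x(z)\succ0\qquad\text{and}\qquad\|\nabla\ell_x(z)\|\le\theta\operatorname{dist}(z,x).$$
This is our notion of an approximate spurious minimizer. Such a point becomes a strict local minimizer after a small linear term is added to the loss. The standard division of a landscape into regions of large gradient, negative curvature and local strong convexity [13] excludes $\theta$-traps for small $\theta$.

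Local behavior is governed by the *erasure constant*
$$\sigma=\min\Big\{\lambda_{\min}\Big(\sum_{i\notin S}a_ia_i'\Big):\ \{a_i\}_{i\in S}\text{ does not span }\mathbb R^n\Big\}$$
and by three positive numbers that depend only on $k$ and $\gamma$:
$$\kappa=\varphi''(1)=(1+\gamma^k)^{2/k-2},\qquad \beta=\sup_{0<t<1}\frac{-\varphi'(t)}{1+t},\qquad \sigma_*=\frac{\beta}{\beta+\kappa}.$$

### 2.2 A frame built from equally spaced lines

Fix an integer $\nu\ge2$ and $0<\gamma\le1/\nu$. Lemma 5 provides matrices $B_1,\dots,B_N\in\mathbb R^{2\times n}$, with $N=C_\nu n$, that have the following property:

> For every orthonormal pair $x,w$, the empirical law of $(B_jx,B_jw)$ is within $1/\nu$ of $\mathcal N(0,I_4)$ in the Wasserstein distance $W_2$.

Let $L=\lceil\nu/\gamma\rceil$ and $e_l=(\cos(\pi l/L),\sin(\pi l/L))'$. Define
$$a_{jl}=\frac{B_j'e_l}{\sqrt{NL}},\qquad 1\le j\le N,\quad 1\le l\le L. \tag{4}$$
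There are $NL\le2\nu C_\nu n/\gamma$ vectors, and we discard any that vanish. Each block is a copy of the planar example of [3], with enough lines to resolve the smoothing width.

Since $\sum_le_le_l'=\frac L2I$, we have $\sum a_{jl}a_{jl}'=\frac1{2N}\sum_jB_j'B_j$. By the property above, this tends to $I$ in operator norm as $\nu\to\infty$, uniformly in $n$ and $\gamma$.

## 3 Theoretical limits for global and local convergence

The lemmas and properties used in this section are stated in Appendix A.

### 3.1 Every frame needs smoothing

**Theorem 1.** *Consider any frame of $m$ vectors in $\mathbb R^n$.*

*(a) Let $\gamma=0$. Every $z$ with $a_i'z\neq0$ for all $i$ is a strict spurious local minimizer of $\ell_x$ for some signal $x$.*

*(b) There is $c_k>0$, depending only on $k$, such that if $0<\gamma\le c_kn^{-7/2}/m$, then some signal has a spurious local minimizer with positive definite Hessian.*

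Thus no real frame gives the unsmoothed loss a benign landscape for all signals.

*Proof.* Fix $z$ with all $u_i=a_i'z$ nonzero, and regard the gradient as a function of the signal:
$$\Psi(x)=\nabla\ell_x(z).$$
This map is continuous and even, with $\Psi(0)=z$ and $\Psi(z)=0$. Since $f(u,|y|)=y\varphi'(u/y)$ for $y\neq0$, it is $C^1$ near $x=z$, with derivative $-\kappa I$ at that point. By Lemma 1, it has a zero $x\notin\{0,\pm z\}$ in the ball of radius $R>\|z\|$, provided that
$$z'\Psi(x)<0\quad\text{whenever }\|x\|=R. \tag{5}$$

(a) Here $z'\Psi(x)=\|z\|^2-\sum_i|u_i||a_i'x|$. The sum is a norm of $x$, so (5) holds for large $R$. For the resulting signal, $\ell_x$ has zero gradient and Hessian $I$ at $z$.

(b) Take $z$ from Lemma 2, and set $s_i=|u_i|/\|a_i\|$ and $R=201n^2$. If $c_k$ is small, every $x$ with $\|x\|\le R$ satisfies $|t_i|\ge s_i/R\ge1/(5mR)\ge\gamma$. On $\|x\|=R$, Property 2 and Lemma 2 give
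$$z'\Psi(x)\le\|z\|^2-\tfrac12\sum_i|u_i||a_i'x|\le5n-\frac R{40n}<0 .$$
So (5) holds. For the resulting signal, Property 3 and Lemma 2 give
$$\nabla^2\ell_x(z)\succeq\Big(\frac14-8k\gamma^2R^3\cdot63nm^2\Big)I,$$
which is positive definite if $c_k$ is small. ∎

### 3.2 The number of measurements is of order $n/\gamma$

**Theorem 2.**

*(a) For $k\ge2$ and $0<\theta<1$ there are $c>0$ and $n_0$ with the following property. For every $\gamma>0$ and every frame with $m\le cn/\gamma$, some signal has a $\theta$-trap. If $n\ge n_0$, a uniformly random unit signal, in the coordinates (3), has a $\theta$-trap with probability at least $1-\theta$.*

*(b) For $2\le k\le4$ there are $C,\theta_0,\gamma_0>0$ with the following property. For every $n\ge2$ and $0<\gamma\le\gamma_0$, there is a frame with $m\le Cn/\gamma$ for which no signal has a $\theta_0$-trap or a spurious local minimizer.*

For $2\le k\le4$, Theorems 1(b) and 2(b) also settle the exact problem in each fixed dimension. The least $m$ that excludes spurious minimizers for all signals has order $1/\gamma$ as $\gamma\to0$.

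The lower bound combines two facts. The gradient is small on some ball whose radius does not depend on the dimension (Lemma 4). For a typical signal, every ball of radius a large multiple of $\sqrt{\gamma m/n}$ contains a point with positive definite Hessian (Lemma 3).

*Proof.* (a) Take $K,\eta$ from Lemma 4. Set $n_0=\lceil K/\eta\rceil$ and choose $c\le\eta^4/(512kK)$. Since $m\ge n$, we have $\gamma\le c\le\eta^2$.

Let $\tau_i=\|a_i\|/\sqrt n$, so that $\sum_i\tau_i^2=1$. A uniformly random unit signal satisfies $\mathbb Eb_i^2=\tau_i^2$ and $\mathbb Eb_i^4\le3\tau_i^4$. Hence
$$\mathbb E\sum_{b_i>K\tau_i}b_i^2\le\frac3{K^2},\qquad \mathbb E\sum_i\frac{b_i^2}{\|a_i\|^2}=\frac mn .$$
By Markov's inequality, these sums are at most $1/K$ and $Km/n$ with probability at least $1-4/K\ge1-\theta$.

Suppose this event holds and $n\ge n_0$. Let $z$ be the point from Lemma 4. Lemma 3 gives $w$ with $\nabla^2\ell_x(w)\succeq I/8$ and
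$$\|w-z\|^2\le512k\gamma Km/n\le\eta^4.$$
By Lemma 4, $w$ is a $\theta$-trap. For $n<n_0$, decrease $c$ so that $cn_0^{9/2}\le c_k$ and apply Theorem 1(b).

(b) Use the frame (4) with a large fixed $\nu$, and let $\gamma_0=1/\nu$. By homogeneity we may take $\|x\|=1$. By Lemma 6, every $z\notin\{0,\pm x\}$ with $\|\nabla\ell_x(z)\|\le\operatorname{dist}(z,x)/\nu$ has a direction of negative curvature.

The origin is a critical point, and $\ell_x(tx)=\varphi(t)\sum_ib_i^2$ strictly decreases on $[0,1]$. So the origin is neither a local minimizer nor a trap. Passing to the normalization (3) changes lengths by factors tending to $1$ as $\nu\to\infty$. Thus $\theta_0=1/(2\nu)$ works. ∎

### 3.3 Local convergence for all signals

**Theorem 3.** *Let $k\ge2$ and $\gamma\ge0$, and consider any frame.*

*(a) If $\sigma>\sigma_*$, there are $r,\mu\in(0,1)$, depending on the frame and on $k,\gamma$, with the following property. For every signal $x$ and every $z_0$ with $\|z_0-x\|\le r\|x\|$, the iterates $z_{t+1}=z_t-\mu\nabla\ell_x(z_t)$ satisfy*
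$$\|z_t-x\|^2\le(1-\mu^2)^t\|z_0-x\|^2 .$$

*(b) If $\sigma<\sigma_*$, then for every $r>0$ some signal $x$ has a spurious local minimizer $z$ with $\|z-x\|\le r\|x\|$.*

In case (b), no bound on the relative error of the initial point guarantees recovery of every signal.

*Proof.* (a) Choose $\kappa_1<\kappa$ with $\mu:=\kappa_1\sigma-\beta(1-\sigma)>0$. Choose $\eta>0$ such that $\varphi'(t)(t-1)\ge\kappa_1(t-1)^2$ for $|t-1|\le\eta$. For $h=z-x$ with $\|h\|\le r\|x\|$, put
$$S=\{i:|a_i'h|>\eta|a_i'x|\}.$$
Then $\sum_{i\in S}(a_i'x)^2\le(r/\eta)^2\|x\|^2$. The frame has finitely many spanning subsets, so for small $r$ the set $S$ cannot span. Therefore $\sum_{i\notin S}(a_i'h)^2\ge\sigma\|h\|^2$. Using the choice of $\eta$ outside $S$ and Property 1, we get
$$h'\nabla\ell_x(z)\ge\mu\|h\|^2,\qquad\|\nabla\ell_x(z)\|\le\|h\|.$$
Hence $\|h-\mu\nabla\ell_x(z)\|^2\le(1-\mu^2)\|h\|^2$, and induction proves (a).

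Part (b) is Lemma 7. ∎

**Theorem 4.** *Fix $k\ge2$ and $\gamma\ge0$. Define $q>0$ and $\delta_*>2$ by*
$$\mathbb E\big[\xi^2\mathbf 1_{|\xi|\le q}\big]=\sigma_*,\qquad \delta_*=1+\frac1{\mathbb P(|\xi|>q)} .$$
*A frame has $\sigma<\sigma_*$, and hence satisfies the conclusion of Theorem 3(b), in each of the following cases:*

*(a) $m<(2+\beta/\kappa)(n-1)$;*

*(b) $m\le\delta n$, where $\delta<\delta_*$ and $n$ is sufficiently large in terms of $\delta,k,\gamma$.*

*Proof.* (a) Take a unit vector $h$ orthogonal to $n-1$ of the $a_i$. If $m\le2n-2$, the other vectors do not span, so $\sigma=0$. Otherwise let $S$ index the $n-1$ largest values of $|a_i'h|$ among the other vectors. Then
$$\sigma\le\sum_{i\notin S}(a_i'h)^2\le\frac{m-2n+2}{m-n+1}<\sigma_*.$$

(b) Apply Lemma 8 with $q_1$ slightly smaller than $q$. ∎

## 4 Numerical values

This section evaluates the constants. No simulation is involved.

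For AF we have $\beta=\kappa=1$ and $\sigma_*=1/2$. The normal distribution gives $q>1.537$ and $\mathbb P(|\xi|>q)<0.1244$, so $\delta_*>9$.

For SAF with $k=4$ and $\gamma=1$, we have $\kappa=2^{-3/2}$. Writing $g=g(t)$ and $g_1=g(1)$, for $0<t<1$ we get
$$\frac{-\varphi'(t)}{1+t}=\frac{t^3(1-t)(1+t^2)}{g^3(g_1+g)(g_1^2+g^2)}\le\frac{t^3(1-t)}{4\cdot2^{3/8}}\cdot\frac{1+t^2}{1+t^4}\le\frac{27/256}{4\cdot2^{3/8}}\cdot\frac{1+\sqrt2}2<0.02455 .$$
The first inequality uses the arithmetic–geometric mean inequality and $g\ge1$. Taking $t=3/4$ gives $\beta>0.0231$. Hence $0.061<\sigma_*<0.065$. It follows that $q>0.635$ and $\mathbb P(|\xi|>q)<0.526$, so $\delta_*>2.9$.

**Corollary.** *For large $n$, consider the uniform local convergence of Theorem 3(a).*

| Loss | Fails for every frame with | Holds with probability tending to 1 for |
|---|---|---|
| AF | $m\le9n$ | |
| SAF, $k=4$, $\gamma=1$ | $m\le2.9n$ | $m=8n$ Gaussian vectors |

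Thus SAF with random vectors achieves something that AF cannot achieve with any design of the same size.

*Proof.* Only the last entry remains. Let $A$ be a standard Gaussian $8n\times n$ matrix, and let $A_{S^c}$ consist of its rows outside $S$. Almost surely any $n$ rows span, so the normalized frame satisfies
$$\sigma\ge\frac{Z^2}{\|A\|^2},\qquad Z=\min_{|S|=n-1}\ \min_{\|h\|=1}\|A_{S^c}h\| .$$

We use Gordon's inequality [14]. Let $X_{ij},Y_{ij}$ be centered Gaussian processes whose covariances agree when the first indices agree. If all other covariances of $X$ are at least those of $Y$, then $\mathbb E\min_i\max_jX_{ij}\ge\mathbb E\min_i\max_jY_{ij}$.

Take $i=(S,h)$, and let $j=w$ range over unit vectors supported on $S^c$. Set $X=w'Ah+\xi$ and $Y=w'\zeta+h'\tilde\zeta$, where $\xi,\zeta,\tilde\zeta$ are standard Gaussian and independent of each other and of $A$. The covariances differ by $(1-w_1'w_2)(1-h_1'h_2)\ge0$. Therefore
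$$\mathbb EZ\ge\mathbb E\min_S\|\zeta_{S^c}\|-\sqrt n .$$

By the law of large numbers, $\min_S\|\zeta_{S^c}\|^2/(8n)$ tends to $\mathbb E[\xi^2\mathbf 1_{|\xi|\le s}]$, where $\mathbb P(|\xi|>s)=1/8$. This limit exceeds $0.49$. The function $Z$ is $1$-Lipschitz in $A$, so it concentrates. Also $\|A\|\le(\sqrt8+1+o(1))\sqrt n$ with probability tending to $1$. Thus, with probability tending to $1$,
$$\sigma\ge\Big(\frac{\sqrt{3.92}-1}{\sqrt8+1}\Big)^2>0.065>\sigma_* .\qquad∎$$

## 5 Conclusion

The spurious minima that Luo and Wang observed for AF on five lines occur, for some signal, on every real frame. For $2\le k\le4$ and small $\gamma$, smoothing removes them robustly at an optimal cost of order $n/\gamma$ measurements. For any fixed parameters, even local convergence for all signals requires a constant factor more measurements than uniqueness does in high dimension.

Several questions remain open. We proved the joint rate $n/\gamma$ for $\theta$-traps, while our bound for exact minimizers loses a power of $n$. The construction is not shown to work for $k>4$ or for $\gamma=1$. The best constant for local convergence at $k=4$, $\gamma=1$ is only located between $2.9$ and $8$. The complex case is not treated.

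## Appendix A. Supporting lemmas for Section 3

We use four scalar properties, proved in Appendix B.

**Property 1** ($\gamma\ge0$). For real $u,y$, we have $|f(u,|y|)|\le|u-y|$ and $f(u,|y|)(u-y)\ge-\beta(u-y)^2$.

**Property 2** ($\gamma>0$). For $b\ge0$,
$$|f(u,b)-u+b\operatorname{sgn}u|\le b\big(2\gamma+\min\{1,\gamma b/|u|\}\big),$$
where the minimum is read as $1$ if $u=0$. If $|u|\ge\gamma b$, then $uf(u,b)\le u^2-b|u|/2$.

**Property 3** ($0<\gamma\le1$). We have $\varphi''(t)\ge\frac14-\omega(t)$, where $\omega(t)=8k\gamma^2(\gamma+|t|)^{-3}$.

**Property 4** ($\gamma>0$). With $g=g(t)$,
$$\varphi''(t)\le(|t|/g)^{k-2}\big(1+(k-1)(\gamma/g)^k\big)-\gamma^{-1}G(t/\gamma),$$
where $G(s)=(k-1)|s|^{k-2}(1+|s|^k)^{1/k-2}$ and $\int_{\mathbb R}G=2$.

### A.1 Lemmas for Theorem 1

**Lemma 1.** *Let $n\ge2$ and $0<\|z\|<R$. Let $\Psi:\{\|x\|\le R\}\to\mathbb R^n$ be continuous and even. Suppose that $\Psi$ is $C^1$ near $z$, that $\Psi(z)=0$, and that its derivative at $z$ is invertible. If $z'\Psi(0)>0$ and $z'\Psi(x)<0$ on $\|x\|=R$, then $\Psi$ has a zero outside $\{0,\pm z\}$.*

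*Proof.* Suppose not. Remove small open balls around $0$, $z$ and $-z$, and identify $x$ with $-x$. The result is a compact $n$-manifold on which $\Psi/\|\Psi\|$ is a continuous map to $S^{n-1}$. The boundary of a compact manifold is null-homologous modulo 2. So the mod 2 degrees of this map on the boundary components add up to zero.

There are three components. Two are copies of $\mathbb{RP}^{n-1}$, coming from the spheres centered at $0$. On each of them $z'\Psi$ has constant sign, so the map is not onto and has degree $0$. The third is the small sphere around $z$, where the invertible derivative gives degree $1$ modulo 2. The sum is odd, a contradiction. ∎

**Lemma 2.** *Every frame admits a vector $z$ such that, with $s_i=|a_i'z|/\|a_i\|$,*
$$\|z\|^2\le5n,\qquad \min_is_i\ge\frac1{5m},\qquad \sum_i\frac{\|a_i\|^2}{s_i^{3}}\le63nm^2,$$
*and $\sum_i|a_i'z||a_i'x|\ge\|x\|/(20n)$ for all $x$.*

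*Proof.* Let $z\sim\mathcal N(0,I)$. Each $s_i$ has density at most $1$. By Markov's inequality or a union bound, each of the following fails with probability at most $1/5$:
$$\|z\|^2\le5n,\qquad\min_is_i\ge\frac1{5m},\qquad\sum_{s_i\ge1/(5m)}\frac{\|a_i\|^2}{s_i^3}\le63nm^2,\qquad\sum_{s_i<1/(10n)}\|a_i\|^2\le\frac12 .$$
Choose $z$ satisfying all four. For a unit vector $x$, the last bound and (3) give
$$\sum_i|a_i'z||a_i'x|\ge\sum_is_i(a_i'x)^2\ge\frac1{10n}\cdot\frac12 .\qquad∎$$

### A.2 Lemmas for Theorem 2(a)

**Lemma 3.** *Let $0<\gamma\le1$. For every frame and all $x,z$, there is $w$ with*
$$\nabla^2\ell_x(w)\succeq\frac18I,\qquad\|w-z\|^2\le512k\gamma\sum_i\frac{b_i^2}{\|a_i\|^2}.$$

*Proof.* Define convex $C^2$ functions $\phi_i$ by
$$\phi_i(0)=\phi_i'(0)=0,\qquad\phi_i''=\min\{8\omega,\ 2/\|a_i\|^2\}.$$
Bounding the minimum by the geometric mean gives
$$|\phi_i'|\le\frac4{\|a_i\|}\int_0^\infty\sqrt{\omega(t)}\,dt=\frac{8\sqrt{8k\gamma}}{\|a_i\|}.$$
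So each $\phi_i$ grows at most linearly, and
$$w\mapsto\tfrac12\|w-z\|^2-\sum_{b_i>0}b_i^2\phi_i(a_i'w/b_i)$$
has a global minimizer $w$. With $t_i=a_i'w/b_i$, the first- and second-order conditions are
$$w-z=\sum_{b_i>0}b_i\phi_i'(t_i)a_i,\qquad\sum_{b_i>0}\phi_i''(t_i)a_ia_i'\preceq I .$$
The first gives the distance bound. The second forces $\phi_i''(t_i)\le1/\|a_i\|^2$, so the cap in the definition is inactive and $\phi_i''(t_i)=8\omega(t_i)$. Hence $\sum_{b_i>0}\omega(t_i)a_ia_i'\preceq I/8$, and Property 3 gives the Hessian bound. ∎

**Lemma 4.** *Given $0<\theta<1$, set*
$$\varepsilon=\frac\theta{16},\qquad K=\frac{81}{\varepsilon^4},\qquad p_K=\sqrt{2/\pi}\,e^{-K^2/2},\qquad\eta=\frac{p_K}{4K^2}.$$
*Let $n\ge K/\eta$ and $0<\gamma\le\eta^2$, and consider any frame. Put $\tau_i=\|a_i\|/\sqrt n$. Suppose $\|x\|=1$ and $\sum_{b_i>K\tau_i}b_i^2\le1/K$. Then there is $z$ such that every $w$ with $\|w-z\|\le\eta^2$ satisfies $w\neq\pm x$ and $\|\nabla\ell_x(w)\|\le\theta\operatorname{dist}(w,x)$.*

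*Proof.* We work with an auxiliary smoothing of the AF loss at scale $\eta$:
$$F(z)=\tfrac12\|z\|^2+\tfrac12-H(z),\qquad H(z)=\sum_ib_i\,\mathbb E|a_i'z+\eta\tau_i\xi| .$$
Since $\sum_ib_i\tau_i\le1$, we have $0\le H(z)-\sum_ib_i|a_i'z|\le\eta\le\varepsilon^2$. Comparing with the AF loss gives
$$\tfrac12(\|z\|-1)^2-\varepsilon^2\le F(z)\le\tfrac12\operatorname{dist}(z,x)^2. \tag{6}$$

*Step 1: a nearly critical point.* We find $z$ such that $d=\operatorname{dist}(z,x)$ satisfies
$$d\ge\varepsilon,\qquad\|\nabla F(z)\|\le6\varepsilon d,\qquad\text{at most one eigenvalue of }\nabla^2H(z)\text{ exceeds }2. \tag{7}$$

Suppose first that $F(z_0)\le3\varepsilon^2$ for some $z_0\perp x$. Let $z$ minimize $F+\frac12\|\cdot-z_0\|^2$. By (6), $\|\nabla F(z)\|=\|z-z_0\|\le3\varepsilon$. Hence $d\ge1/2$. The second-order condition gives $\nabla^2H(z)\preceq2I$, so (7) holds.

Otherwise $F>3\varepsilon^2$ on $x^\perp$. By Sard's theorem, there is $v$ with $\|v\|\le\varepsilon^2/3$ such that $F_v(z)=F(z)-v'z$ is a Morse function. By (6), it is proper and exceeds $1$ when $\|z\|>3$. On $\|z\|\le3$ it differs from $F$ by at most $\varepsilon^2$. Thus $F_v(\pm x)\le\varepsilon^2$, while $F_v>2\varepsilon^2$ on $x^\perp$.

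The points $x$ and $-x$ therefore lie in different components of $\{F_v\le2\varepsilon^2\}$, but in the same component of some higher sublevel set. Crossing a critical value attaches, up to homotopy, one cell per critical point, of dimension equal to its index [15, §3]. Only a 1-cell can join two components. Hence $F_v$ has a critical point $z$ of index one with $F_v(z)>2\varepsilon^2$.

If $\|z\|\le3$, then $F(z)>\varepsilon^2$, and (6) gives $d\ge\varepsilon$. If $\|z\|>3$, then $d\ge2$. Since $\nabla F(z)=v$ and $\nabla^2F_v=I-\nabla^2H$, (7) follows.

*Step 2: little weight lies near the kinks.* Write $u_i=a_i'z$ and define
$$J_1=\{i:b_i>K\tau_i\},\qquad J_2=\{i\notin J_1:|u_i|\le K\eta\tau_i\}.$$
Then
$$\nabla^2H(z)=\sqrt{\frac2\pi}\sum_i\frac{b_i}{\eta\tau_i}e^{-u_i^2/(2\eta^2\tau_i^2)}a_ia_i'\ \succeq\ D:=\frac{p_K}\eta\sum_{i\in J_2}\frac{b_i}{\tau_i}a_ia_i' .$$
The largest eigenvalue of $D$ is at most $K/\eta\le n$. The others are at most $2$ by (7). So $\operatorname{tr}D\le3n$, which means $\sum_{J_2}b_i\tau_i\le3\eta/p_K$. Consequently
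$$\sum_{J_2}b_i^2\le3K\eta/p_K\le1/K.$$

*Step 3: comparison of gradients.* Let $\|w-z\|\le\eta^2$ and $J_3=\{i\notin J_1:|a_i'(w-z)|>\eta\tau_i\}$. Then
$$\sum_{J_3}b_i^2\le K^2\sum_{J_3}\tau_i^2\le K^2\eta^2\le1/K.$$
We have $\nabla\ell_x(w)-\nabla F(z)=w-z+\sum_ir_ia_i$, where
$$r_i=f(a_i'w,b_i)-a_i'w+b_i\,\mathbb E\operatorname{sgn}(u_i+\eta\tau_i\xi).$$
Property 2 gives $|r_i|\le5b_i$ for every $i$.

If $i\notin J_1\cup J_2\cup J_3$, then $a_i'w$ has the sign of $u_i$, and $|a_i'w|\ge(K-1)\eta\tau_i\ge\eta b_i/2$. For such $i$, Property 2 gives
$$|r_i|\le b_i\big(2\gamma+2\gamma/\eta+\mathbb P(|\xi|>K)\big)\le2b_i/K .$$
Hence $\sum_ir_i^2\le75/K+4/K^2\le81/K=\varepsilon^4$. Together with (7), this yields
$$\|\nabla\ell_x(w)\|\le6\varepsilon d+2\varepsilon^2\le8\varepsilon d.$$
Finally, $\operatorname{dist}(w,x)\ge d-\eta^2\ge d/2>0$ and $16\varepsilon=\theta$. ∎

### A.3 Lemmas for Theorem 2(b)

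**Lemma 5.** *For every $\nu\ge2$ there is an integer $C_\nu$ such that, for every $n\ge2$, matrices $B_1,\dots,B_N$ as in Section 2.2 exist with $N=C_\nu n$.*

*Proof.* Take independent standard Gaussian matrices, and let $\Delta(x,w)$ be the $W_2$ distance in question. For a fixed orthonormal pair, the vectors $(B_jx,B_jw)$ are independent samples of $\mathcal N(0,I_4)$. Hence $\mathbb E\Delta\le1/(4\nu)$ once $N$ is large in terms of $\nu$ alone. As $\Delta$ is $N^{-1/2}$-Lipschitz in the samples, Gaussian concentration gives
$$\mathbb P\big(\Delta>1/(2\nu)\big)\le e^{-N/(32\nu^2)}.$$

The set of orthonormal pairs has a $1/(4\nu)$-net with at most $(1+12\nu)^{2n}$ points. For large $C_\nu$, with positive probability, $\Delta\le1/(2\nu)$ on the net and the stacked $2N\times n$ matrix has norm at most $2\sqrt N$. On this event $\Delta$ is $2$-Lipschitz in $(x,w)$, so $\Delta\le1/\nu$ for all pairs. ∎

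**Lemma 6.** *Let $2\le k\le4$. For all sufficiently large $\nu$, all $n\ge2$ and all $0<\gamma\le1/\nu$, the frame (4) has the following property. If $\|x\|=1$, $z\notin\{0,\pm x\}$ and $\|\nabla\ell_x(z)\|\le\operatorname{dist}(z,x)/\nu$, then*
$$Q:=x'\nabla^2\ell_x(z)x<0 .$$

*Proof.* Suppose there are counterexamples along a sequence $\nu\to\infty$. Since the loss is even, we may write $z=r(x\cos\psi+w\sin\psi)$, with $r>0$, $0\le\psi\le\pi/2$ and $w$ a unit vector orthogonal to $x$. For a uniformly random pair $(j,l)$, put
$$Y=e_l'B_jx,\qquad W=e_l'B_jw,\qquad V=Y\cos\psi+W\sin\psi,\qquad t=rV/|Y| .$$
The law of $(Y,W)$ tends to $\mathcal N(0,I_2)$ in $W_2$. In particular, $Y^2+W^2$ is uniformly integrable.

The components of the gradient along $x$ and $w$ are $\mathbb E[f(rV,|Y|)(Y,W)]$. Also $Q=\mathbb E[Y^2\varphi''(t)]$, where terms with $Y=0$ are omitted.

Property 2 gives $|f(rV,|Y|)-rV|\le4|Y|$. Thus
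$$r\,\mathbb EV^2-4\,\mathbb E|YV|\le\|\nabla\ell_x(z)\|\le(r+1)/\nu,$$
so $r$ is bounded and the gradient tends to zero. Pass to a subsequence on which $r\to r_0$, $\psi\to\psi_0$, and $r/\gamma$ converges in $[0,\infty]$.

*Case 1: $r/\gamma$ is bounded.* Property 4 and $g\ge\gamma$ give
$$(\gamma/r)^{k-2}Q\le\mathbb E\Big[|Y|^{4-k}|V|^{k-2}\Big(k-\gamma^{-1}\big(1+|t/\gamma|^k\big)^{-2}\Big)\Big].$$
Since $2\le k\le4$, we have $|Y|^{4-k}|V|^{k-2}\le Y^2+V^2$, so the positive term is bounded. The event $\{1/2<|Y|,|V|<2\}$ has probability bounded below, and $t/\gamma$ is bounded on it. So the right side tends to $-\infty$, contradicting $Q\ge0$.

In the remaining cases $r/\gamma\to\infty$. By Property 2, $f(rV,|Y|)-rV+|Y|\operatorname{sgn}V\to0$ in probability. The Gaussian limit therefore satisfies
$$\mathbb E\big[(r_0V-|Y|\operatorname{sgn}V)(Y,W)\big]=0.$$
The radial and angular components of this equation are $r_0=\Gamma(\psi_0)$ and $\Gamma'(\psi_0)=0$, where, for Gaussian $(Y,W)$,
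$$\Gamma(\psi)=\mathbb E|YV|=\frac2\pi\Big(\sin\psi+\Big(\frac\pi2-\psi\Big)\cos\psi\Big),\qquad\Gamma'(\psi)=-\frac2\pi\Big(\frac\pi2-\psi\Big)\sin\psi .$$
Hence $(r_0,\psi_0)$ is $(1,0)$ or $(2/\pi,\pi/2)$.

*Case 2: $(r_0,\psi_0)=(1,0)$.* Now $h=z-x\to0$, and $U=e_l'B_jh/\|h\|$ satisfies $U^2\le Y^2+W^2$ and $\mathbb EU^2\to1$. By Property 3, $\varphi''\ge1/8$ on $[1/2,3/2]$ for small $\gamma$. So on the event $\|h\||U|\le|Y|/2$,
$$f(Y+\|h\|U,|Y|)\,U\ge\|h\|U^2/8.$$
Off this event, the left side is at least $-\|h\|U^2$ by Property 1. The event has probability tending to $1$, so uniform integrability gives $\|\nabla\ell_x(z)\|\ge(1/8-o(1))\|h\|$. This contradicts the gradient hypothesis.

*Case 3: $(r_0,\psi_0)=(2/\pi,\pi/2)$.* Here $\gamma/g(t)\to0$ in probability, so Property 4 gives
$$Q\le1+o(1)-\mathbb E\,Z_\nu(B_jx,B_jz),\qquad Z_\nu(p,q)=\frac1{\gamma L}\sum_{l:\,e_l'p\ne0}(e_l'p)^2\,G\Big(\frac{e_l'q}{\gamma|e_l'p|}\Big).$$

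Let $(p_\nu,q_\nu)\to(p,q)$, where $p,q\in\mathbb R^2$ are linearly independent. Let $d$ be the distance from $p$ to the line $\mathbb Rq$, and let $\vartheta_\nu$ be the angle of a normal to $q_\nu$. The summand is $\pi$-periodic in the angle of $e_l$. Write that angle as $\vartheta_\nu+\gamma s$, so that $s$ runs through a grid of mesh $\pi/(\gamma L)\le\pi/\nu$.

Uniformly for bounded $s$, we have $|e_l'p_\nu|\to d$ and $|e_l'q_\nu|/\gamma\to\|q\||s|$. All summands are nonnegative, so Riemann sums on bounded intervals give
$$\liminf Z_\nu(p_\nu,q_\nu)\ge\frac1\pi\int_{\mathbb R}d^2\,G\Big(\frac{\|q\|s}d\Big)ds=\frac{2d^3}{\pi\|q\|}.$$

The pair $(B_jx,B_jz)$ converges in law to $(p,q)$, where $p$ and $\frac\pi2q$ are independent standard Gaussian vectors in $\mathbb R^2$. In this limit $d$ is distributed as $|\xi|$ and is independent of $q$. Skorokhod's representation and Fatou's lemma give
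$$\liminf\mathbb EZ_\nu\ge\frac2\pi\,\mathbb E|\xi|^3\,\mathbb E\|q\|^{-1}=\frac2\pi\cdot2\sqrt{\frac2\pi}\cdot\frac\pi2\sqrt{\frac\pi2}=2 .$$
Thus $\limsup Q\le-1$, again a contradiction. ∎

### A.4 Lemmas for Theorems 3 and 4

**Lemma 7.** *If $\sigma<\sigma_*$, there are signals $x$ with spurious local minimizers $z$ for which $\|z-x\|/\|x\|$ is arbitrarily small.*

*Proof.* Let $S$ attain the minimum defining $\sigma$, and take a unit vector $v$ orthogonal to $\{a_i\}_{i\in S}$. Enlarging $S$ cannot increase the eigenvalue, so we may assume $S=\{i:a_i'v=0\}$. Put $M=\sum_{i\notin S}a_ia_i'$, and choose a unit vector $u$ with $Mu=\sigma u$. Consider the signals $x_\varepsilon=v+\varepsilon u$ for small $\varepsilon>0$.

If $\sigma=0$, then $v-\varepsilon u$ has the same measurements as $x_\varepsilon$ and is a spurious minimizer. Assume therefore that $\sigma>0$. Then $\rho=\sigma/(1-\sigma)$ lies in $(0,\beta/\kappa)$.

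Write $y_i=a_i'u$, and let $S_1$ and $S_0$ be the parts of $S$ where $y_i\neq0$ and $y_i=0$. Use homogeneity on $S$ and Taylor's formula at $t=1$ outside $S$. Locally uniformly in $w$, the function $\varepsilon^{-2}\ell_{x_\varepsilon}(v+\varepsilon w)$ converges to
$$\Lambda(w)=\sum_{S_1}y_i^2\varphi\Big(\frac{a_i'w}{y_i}\Big)+\frac12\sum_{S_0}(a_i'w)^2+\frac\kappa2(w-u)'M(w-u).$$

By (3), $M=\rho\sum_{i\in S}a_ia_i'+E$, where $E=(1+\rho)(M-\sigma I)\succeq0$ and $Eu=0$. Consequently, with $\chi(t)=\varphi(t)+\frac{\kappa\rho}2(t-1)^2$,
$$\Lambda(w)=\sum_{S_1}y_i^2\chi\Big(\frac{a_i'w}{y_i}\Big)+\frac{1+\kappa\rho}2\sum_{S_0}(a_i'w)^2+\frac\kappa2w'Ew. \tag{8}$$

We have $\chi'(-1)=-2\kappa\rho<0$. Since $\kappa\rho<\beta$, some $s\in(0,1)$ satisfies
$$\chi'(-s)=-\varphi'(s)-\kappa\rho(1+s)>0.$$
Hence $\chi$ has a local minimizer $t_0\in(-1,-s)$. It is strict because $\chi$ is analytic and nonconstant on $(-\infty,0)$.

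Every term of (8) is locally minimized at $w=t_0u$. If a nearby point $t_0u+h$ has the same value of $\Lambda$, then $a_i'h=0$ for $i\in S$ and $Eh=0$. These conditions say $Mh=h$ and $Mh=\sigma h$, so $h=0$. Thus $t_0u$ is a strict local minimizer of $\Lambda$.

Choose a small closed ball around $t_0u$ that excludes $u$ and on whose boundary $\Lambda>\Lambda(t_0u)$. By uniform convergence, for small $\varepsilon$ the function $w\mapsto\ell_{x_\varepsilon}(v+\varepsilon w)$ has a local minimizer $w_\varepsilon$ inside this ball. Then $v+\varepsilon w_\varepsilon$ is spurious and lies within $O(\varepsilon)$ of $x_\varepsilon$. ∎

**Lemma 8.** *Let $q_1>0$, $p=\mathbb P(|\xi|>q_1)$ and $T=\mathbb E[\xi^2\mathbf 1_{|\xi|\le q_1}]$. If $p(\delta-1)<1$, then $\sigma\le T+o(1)$ as $n\to\infty$, uniformly over frames with $m\le\delta n$.*

*Proof.* Fix a small $\varepsilon>0$ with $p(\delta-1+2\varepsilon)\le1-\varepsilon$, and let $d=\lceil\varepsilon n\rceil$. Let $P$ be the orthogonal projection onto a $d$-dimensional subspace orthogonal to $a_1,\dots,a_{n-d}$. Draw $h\sim\mathcal N(0,P)$.

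The variances $v_i=\|Pa_i\|^2$ of $a_i'h$ add up to $d$. Define
$$J=\{i:v_i\ge\varepsilon d/m\},\qquad S=\{i\in J:|a_i'h|>q_1\sqrt{v_i}\}.$$
Since $|J|\le m-n+d$, we have $\mathbb E|S|\le(1-\varepsilon)n$ for large $n$.

The function $\mathbf 1_{|\cdot|>q_1}$ is even, so its Hermite expansion has no linear term. Hence the covariance of two of the indicators counted by $|S|$ is at most the squared correlation of the underlying Gaussian variables. Using (3),
$$\operatorname{Var}|S|\le\Big(\frac m{\varepsilon d}\Big)^2\sum_{i,j}(a_i'Pa_j)^2=\frac{m^2}{\varepsilon^2d}=O(n).$$
So with probability tending to $1$, $|S|\le n-1$ and $\|h\|^2\ge(1-\varepsilon)d$.

The indices outside $J$ have total variance at most $\varepsilon d$, so $\mathbb E\sum_{i\notin S}(a_i'h)^2\le(T+\varepsilon)d$. By Markov's inequality, this sum is at most $(T+2\varepsilon)d$ with probability at least $\varepsilon/(T+2\varepsilon)$.

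For large $n$, some $h$ satisfies all three bounds. Its set $S$ does not span, so $\sigma\le(T+2\varepsilon)/(1-\varepsilon)$. Since $\varepsilon$ can be arbitrarily small, the lemma follows. ∎

## Appendix B. Proofs of the properties of the loss

The function $\varphi$ is even, and the claims are immediate when $b=0$ or $y=0$. For $t>0$, direct differentiation gives
$$g'=(t/g)^{k-1},\qquad g''=(k-1)\gamma^kt^{k-2}g^{1-2k},$$
$$\varphi'=(g-g(1))g',\qquad\varphi''=(g')^2+(g-g(1))g'' .$$
We also have $1\le g(1)\le1+\gamma$, and $g'\ge1/2$ when $t\ge\gamma$.

**Property 1.** Put $t=u/y$, so that $f(u,|y|)=y\varphi'(t)$. Since $g$ is $1$-Lipschitz, $|\varphi'(t)|\le|t-1|$. The product $\varphi'(t)(t-1)$ is nonnegative unless $t=-s$ with $0<s<1$. In that case it equals $\varphi'(s)(1+s)\ge-\beta(1+s)^2$.

**Property 2.** The case $u=0$ is immediate, so let $t=|u|/b>0$. Convexity gives $tg'\ge g-g(0)\ge t-\gamma$. Hence $1-g'\le\min\{1,\gamma/t\}$ and $0\le t-gg'\le t(1-g')\le\gamma$. The first claim follows from
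$$\varphi'-t+1=(gg'-t)+(1-g')-(g(1)-1)g' .$$
For $t\ge\gamma$, we have $t\varphi'\le t^2-tg'\le t^2-t/2$, which is the second claim.

**Property 3.** Since $g(1)-g\le1$, we have $\varphi''\ge(g')^2-g''$. Since $g\ge\max\{\gamma,|t|\}$,
$$g''\le(k-1)\gamma^2g^{-3}\le8(k-1)\gamma^2(\gamma+|t|)^{-3}.$$
If $|t|\ge\gamma$, then $(g')^2\ge1/4$. If $|t|<\gamma\le1$, then $8\gamma^2(\gamma+|t|)^{-3}\ge1/4$. The claim follows in both cases.

**Property 4.** Since $g(1)\ge1$, we have $\varphi''\le(g')^2+gg''-g''$. Here
$$(g')^2\le(|t|/g)^{k-2},\qquad gg''=(k-1)(\gamma/g)^k(|t|/g)^{k-2},\qquad g''(t)=\gamma^{-1}G(t/\gamma).$$
Finally, $\int G=\int g''=2$, because $g'$ increases from $-1$ to $1$. ∎
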